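# Minimax rates of convergence for the mixture model of Bayesian composite quantile regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bayesian composite quantile regression models the errors by a mixture of $k$ asymmetric Laplace densities, one for each level of an equidistant grid of quantiles. We find the best rate that any posterior can achieve uniformly over this model, for parameters in compact sets, a bounded non-degenerate random design, and $2\le k\le n^\gamma$ with $\gamma<1/5$. The squared Hellinger rate is $k\log\{\min(k,\log n)\}/n$. If the components share one quantile level, or have unknown levels, it is $k\log\log n/n$. The grid therefore gives a parametric rate for fixed $k$, but with $k\log k$ in place of the dimension. The weights are much harder to learn. When also $k\ge(\log n)^4$, the optimal Wasserstein rate for the mixing distribution is $\log k/\log n$, which does not tend to zero if $k$ is a power of $n$. The lower bounds hold for all priors and estimators. They are attained by finitely supported priors that depend on $n$ and $k$.

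**KEYWORDS** Composite quantile regression; local entropy; minimax lower bounds; Wasserstein distance

## 1. Introduction

Quantile regression (Koenker 2005) estimates a conditional quantile by minimizing the check loss $\rho_\tau(y)=y\{\tau-1(y\le0)\}$. Composite quantile regression (Zou and Yuan 2008) combines the losses at levels $\tau_1<\dots<\tau_k$, with one intercept per level and a common slope. In Bayesian composite quantile regression (BCQR), due to Huang and Chen (2015), the response has conditional density $f(y-\boldsymbol x^T\boldsymbol\beta)$, where

$$f(y)=\sum_{j=1}^k w_j\psi_{\sigma,\tau_j}(y-\theta_j),\qquad \psi_{\sigma,\tau}(y)=\frac{\tau(1-\tau)}{\sigma}e^{-\rho_\tau(y/\sigma)}. \tag{1}$$

Arnroth and Jin (2025), building on Scricciolo (2011), proved the Hellinger posterior rate $n^{-1/2}\log n$ at a fixed true mixture. They obtained this bound both for *fixed asymmetry*, where all $\tau_j$ are equal, and for *structured asymmetry*, where the $\tau_j$ form an equidistant grid. They left open whether parametric rates are possible and what happens when the asymmetry is unknown or mixed over.

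We answer these questions for finite mixtures in the minimax sense, with parameters in compact sets and up to $n^\gamma$ components, $\gamma<1/5$. The two models turn out to have different optimal rates. Fixed asymmetry costs an iterated logarithm already for $k=2$, and unknown levels cost nothing more. Structured asymmetry removes the iterated logarithm, but its squared rate for $k\le\log n$ is $k\log k/n$, although (1) then has only $2k$ parameters. We also find the optimal rate for the weights and intercepts when $k\ge(\log n)^4$.

For finite mixtures of regular kernels, Guha, Ho, and Nguyen (2021) obtained posterior rates of order $(\log n/n)^{1/2}$. With smooth kernels and fixed $k$, local entropy bounds remove the logarithm from the minimax Hellinger rate (Gassiat and van Handel 2014; Doss et al. 2023). Those arguments do not apply to a kernel with a corner. Compton et al. (2026) bounded the local Hellinger entropy of mixtures from an arbitrary finite dictionary, which covers (1) when only the weights are unknown. Ki, Kim, and Guntuboyina (2026) obtained the rate $n^{-2/5}$, up to a logarithm, over a class containing infinite Laplace mixtures.

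The closest precedents for our Hellinger rates come from Gaussian regression. Gao, Han, and Zhang (2020) and Shen, Han, and Han (2022) found the risk $k\log\log(16n/k)$ for monotone step functions and for convex linear splines with $k$ pieces. Our result for fixed asymmetry is an analogue of theirs. Once the levels differ, however, each piece of (1) is a sum of up to $k$ exponentials, and bounds for splines of fixed degree no longer suffice.

Mixing distributions can be estimated at polynomial rates for smooth, strongly identifiable kernels with fixed $k$ (Heinrich and Kahn 2018). The same is true of Laplace location mixtures with any number of components (Gao and van der Vaart 2016; Rousseau and Scricciolo 2024), even with unknown scale (Bariletto et al. 2026). We show that this robustness to the number of components is lost in BCQR. To our knowledge, both rates for structured asymmetry are new.

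Section 2 defines the models. Section 3 gives the Hellinger rates, and Section 4 the rate for the mixing distribution. Section 5 discusses the scope of the results. All proofs are in the Supplemental that follows the references.

## 2. Preliminaries

We observe $n$ independent copies of $(\boldsymbol x,Y)$, where $Y-\boldsymbol x^T\boldsymbol\beta$ is independent of $\boldsymbol x$ and has density (1). The law of one observation is $P=P_{f,\boldsymbol\beta}$. Throughout we assume the following.

(A) The covariate $\boldsymbol x\in\mathbb R^p$ is bounded and has a fixed distribution with non-singular covariance matrix.

(B) For fixed constants $T,B>0$, $0<\underline\sigma\le\overline\sigma$ and $0<\underline\tau<\overline\tau<1$,
$$\theta_j\in[-T,T],\quad \boldsymbol\beta\in[-B,B]^p,\quad \sigma\in[\underline\sigma,\overline\sigma],\quad \tau_j\in[\underline\tau,\overline\tau].$$
The weights range over the closed simplex.

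We consider three classes, using the same symbol for a class of densities $f$ and for the corresponding laws $P$:

- $\mathscr M_k$, in which the levels $\tau_j$ are arbitrary;
- $\mathscr F_k$, in which all levels equal a known $\tau$;
- $\mathscr S_k$, in which $\tau_j=\underline\tau+(j-1)(\overline\tau-\underline\tau)/(k-1)$.

Fix $\gamma\in(0,1/5)$. Positive constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $\gamma$ and the quantities fixed in (A) and (B). They may change from line to line. The Hellinger distance is $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$, and likewise for laws.

We call $\varepsilon_{n,k}$ the *optimal rate* for a class $\mathscr C_k$ and a metric $\mathsf d$ if the following hold for all large $n$, uniformly over the stated range of $k$.

(L) There is $c>0$ such that every prior $\Pi$ satisfies
$$\sup_{P^0\in\mathscr C_k}E_{P^0}\,\Pi\{\mathsf d(P,P^0)\ge c\,\varepsilon_{n,k}\mid\text{data}\}\ge1/3.$$

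(U) For each $\eta\in(0,1)$ there are a constant $M$, free of $n$ and $k$, and priors $\Pi_{n,k}$ on $\mathscr C_k$ such that
$$\sup_{P^0\in\mathscr C_k}E_{P^0}\,\Pi_{n,k}\{\mathsf d(P,P^0)>M\varepsilon_{n,k}\mid\text{data}\}\le\eta.$$

We prove (L) for every randomized estimator, of which a posterior draw is one example. It therefore covers priors that depend on $n$, have unbounded support, or make the number of components random.

Several ingredients of the proofs are borrowed. Uniform priors on nets are from Ghosal, Ghosh, and van der Vaart (2000). Encoding information in the scale of a perturbation follows Gao, Han, and Zhang (2020) and Shen, Han, and Han (2022). Our adaptive partition is of the type introduced by Birman and Solomjak (1967), and comparing atomic measures through interpolating polynomials is as in Wu and Yang (2020). The main new steps are a way to imitate one quantile level by its neighbours while keeping the weights non-negative, and a local entropy bound that depends only doubly logarithmically on the conditioning of the parametrization.

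## 3. Finite mixtures

### 3.1. Fixed asymmetry

We begin with a common level, and treat unknown levels at the same time.

**Theorem 1.** *Assume (A), (B) and $2\le k\le n^\gamma$. For both $\mathscr F_k$ and $\mathscr M_k$, the optimal rate relative to $d_H$ is*
$$\varepsilon_{n,k}=\left(\frac{k\log\log n}{n}\right)^{1/2}.$$

For the proof, see Supplemental, Sections S2.1 and S2.2.

### 3.2. Structured asymmetry

The lower bound in Theorem 1 comes from splitting a component into two nearby copies. This creates a bump whose width can take many different orders of magnitude. In BCQR each level is used only once, so a component cannot be split. However, $m$ neighbouring levels can imitate another nearby level with error $(Cm/k)^m$. Bumps thus remain available, over a range of widths that is limited by $k$ as well as by $n$.

**Theorem 2.** *Assume (A), (B) and $2\le k\le n^\gamma$. For $\mathscr S_k$, the optimal rate relative to $d_H$ is*
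$$\varepsilon_{n,k}=\left(\frac{k\log\{\min(k,\log n)\}}{n}\right)^{1/2}.$$

For the proof, see Supplemental, Sections S2.1 and S2.3.

## 4. Mixing distributions

The weights in BCQR are meant to indicate how much each quantile level contributes. They are recorded, with and without the intercepts, by
$$G=\sum_jw_j\delta_{(\theta_j,\tau_j)},\qquad H=\sum_jw_j\delta_{\tau_j}.$$
Both are determined by $P$, by (S1) and Lemma 5 in the Supplemental. Let $W_1(G,G^0)$ be the supremum of $\int\varphi\,d(G-G^0)$ over 1-Lipschitz functions $\varphi$.

**Theorem 3.** *Assume (A), (B) and $(\log n)^4\le k\le n^\gamma$. For both $\mathscr S_k$ and $\mathscr M_k$, the optimal rate relative to either $W_1(G,G^0)$ or $W_1(H,H^0)$ is*
$$\varepsilon_{n,k}=\frac{\log k}{\log n}.$$

For the proof, see Supplemental, Section S2.4.

**Remark.** *All three lower bounds hold even if $\sigma$ and $\boldsymbol\beta$ are known.*

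## 5. Discussion

For fixed $k$ and compact parameter sets, a uniform rate $n^{-1/2}$ is attainable with structured asymmetry and unattainable with fixed asymmetry. The advantage of the grid disappears once $k$ is a positive power of $\log n$. Moreover, a fast Hellinger rate does not justify interpreting the weights. For $k=\lfloor n^{0.01}\rfloor$, the density can be learned at rate $n^{-0.495}(\log\log n)^{1/2}$, while no procedure is uniformly consistent for $H$.

These are worst-case statements, and they do not exclude faster convergence at a fixed true density. The priors attaining the bounds are theoretical constructions, and we do not claim that the hierarchical priors of Arnroth and Jin (2025) attain them. We have not treated unbounded intercepts, $k$ of order $n^{1/5}$ or more, or the sharp Wasserstein rate for $k<(\log n)^4$.

---

# Supplemental

## S1. Auxiliary results

We use the following classical facts.

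- For a polynomial $Q$ of degree at most $d\ge2$ on an interval $U$, the Markov and Nikolskii inequalities are $\|Q'\|_\infty\le2d^2|U|^{-1}\|Q\|_\infty$ and $\|Q\|_\infty\le(d+1)|U|^{-1/2}\|Q\|_2$. The Remez inequality gives $\|Q\|_\infty\le C\sup_E|Q|$ if $E\subset U$ and $|U\setminus E|\le2|U|/d^2$. See Borwein and Erdélyi (1995).
- A family of $h\ge r$ polynomials of degree at most $D$ on $\mathbb R^r$ has at most $(8eDh/r)^r$ sign patterns in $\{-,0,+\}^h$ (Warren 1968; Goldberg and Jerrum 1995).
- Every norm on $\mathbb R^N$ is within a factor $\sqrt N$ of a Euclidean norm (John's theorem).
- A 1-Lipschitz function on a fixed rectangle is uniformly within $C/m$ of a polynomial of degree less than $m$ in each variable (Jackson's theorem).

Write (1) as $f=\sum_jf_j$, where
$$f_j(y)=c_j\min\{e^{b_j(y-\theta_j)},e^{-a_j(y-\theta_j)}\},\qquad a_j=\frac{\tau_j}\sigma,\quad b_j=\frac{1-\tau_j}\sigma,\quad c_j=\frac{w_j\tau_j(1-\tau_j)}\sigma.$$
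We call the $\theta_j$ the *atoms* of $f$ and put $F=\sum_jw_j\delta_{\theta_j}$. The parameters of a second mixture $f^0$ carry the superscript $0$. Define
$$\Delta=\sum_j\Delta_j,\qquad\Delta_j=|w_j-w_j^0|+w_j\big(|\theta_j-\theta_j^0|+|\tau_j-\tau_j^0|+|\sigma-\sigma^0|\big).$$

The densities are uniformly bounded above, and uniformly bounded below on $[-T,T]$. Shifting $f$ by $t$, or changing $\sigma$ by $t$, moves it by at most $C|t|$ in $d_H$. Indeed, this holds for each kernel, and $d_H^2$ is jointly convex.

Since $E\{(\boldsymbol x-E\boldsymbol x)Y\}=\operatorname{Cov}(\boldsymbol x)\boldsymbol\beta$ and second moments are bounded, Cauchy–Schwarz gives $|\boldsymbol\beta-\boldsymbol\beta^0|\le Cd_H(P,P^0)$. The triangle inequality then yields
$$d_H(P,P^0)\asymp|\boldsymbol\beta-\boldsymbol\beta^0|+d_H(f,f^0). \tag{S1}$$

### S1.1. Local entropy

**Lemma 1.** *If $k\ge2$ and $f,f^0\in\mathscr S_k$, then $\Delta\le k^{Ck}d_H(f,f^0)$.*

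*Proof.* Let $\epsilon=d_H(f,f^0)$. Since $\Delta\le C$, we may assume $\epsilon\le k^{-C_1k}$ for a large constant $C_1$. Put $u_j=e^{-a_j}$, $v_j=e^{-b_j}$ and
$$R_j=w_j(1-\tau_j)e^{-a_j(T-\theta_j)},\qquad L_j=w_j\tau_je^{-b_j(T+\theta_j)}.$$
Then $R_j\asymp L_j\asymp w_j$. For integers $i\ge0$, the mass of $f$ above $T+i$ is $\sum_jR_ju_j^i$, and its mass below $-T-i$ is $\sum_jL_jv_j^i$. Thus, for a polynomial $Q$ whose absolute coefficients sum to $|Q|_1$,
$$\Big|\sum_jR_jQ(u_j)-\sum_jR_j^0Q(u_j^0)\Big|\le|Q|_1\epsilon. \tag{S2}$$
The same holds for $(L_j,v_j)$.

We first show that the scales are close. Let $s=C_2k$ be an integer. Interpolate $u^{-s}$ at the distinct points among the $u_j$ and $u_j^0$. Its divided differences of order $r$ are at most $C^{s+r}$ in absolute value, so Newton's formula gives $|Q|_1\le C^{s+k}$.

Hence $\sum_jR_ju_j^{-s}$ and $\sum_jL_jv_j^s$ each differ from their counterparts for $f^0$ by at most $C^{s+k}\epsilon$. Both sums are at least $C^{-s}$. If $C_1$ is large in terms of $C_2$, each is therefore within a factor 2 of its counterpart. Because $u_j^{-s}=e^{s/\sigma}v_j^s$, their ratio is $\asymp e^{s/\sigma}$, with constants free of $s$. It follows that $|1/\sigma-1/\sigma^0|\le C/s$. For $C_2$ large, the pairs $\{u_j,u_j^0\}$ are then at distance at least $c/k$ from one another, as are the pairs $\{v_j,v_j^0\}$.

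Let $Q_j(u)=\prod_{i\ne j}(u-u_i)(u-u_i^0)$. Then $|Q_j|\ge k^{-Ck}$ at $u_j$ and $u_j^0$, and $|Q_j'|\le2k$ on $[0,1]$. Apply (S2) first to $(u-u_j^0)Q_j(u)$ and then to $Q_j$, both of which have $|\cdot|_1\le4^k$. This gives
$$R_j|u_j-u_j^0|+|R_j-R_j^0|\le k^{Ck}\epsilon.$$
Similarly $|L_j-L_j^0|\le k^{Ck}\epsilon$. Summing the first term over $j$ yields $|\sigma-\sigma^0|\le k^{Ck}\epsilon$.

For $w_j>0$ we have $\log(R_j/L_j)=\log\{(1-\tau_j)/\tau_j\}+\{\theta_j+(1-2\tau_j)T\}/\sigma$. Consequently
$$w_j|\theta_j-\theta_j^0|\le C\big(|R_j-R_j^0|+|L_j-L_j^0|+|\sigma-\sigma^0|\big),$$
an inequality that is immediate if $w_jw_j^0=0$. The definition of $R_j$ now gives the same bound for $|w_j-w_j^0|$. ∎

The next lemma limits the weight that $f$ can place away from the atoms of $f^0$. We write $rJ$ for the interval concentric with $J$ and $r$ times as long. The constant $d_0$ is sufficiently large.

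**Lemma 2.** *Let $f,f^0\in\mathscr M_k$ and $g=f-f^0$. Suppose that $d\ge d_0$ is an integer, $k\le e^d$ and $\Delta\le e^d\epsilon$. Let $J$ be an interval of length $\ell\le1/d$ such that $5J$ contains no atom of $f^0$, and put $m=\#\{j:\theta_j\in3J\}$. Then*
$$F(J)\ell^{3/2}\le d^{11}m^2\|g\|_{L_2(3J)}+\epsilon/k.$$

*Proof.* We may assume $m\ge1$. Write $N=\|g\|_{L_2(3J)}$ and $\xi=e^{-4d}\epsilon$.

If $|\theta_j-\theta_j^0|\ge\ell$, then $w_j+w_j^0\le2\Delta_j/\ell$. This applies to every atom in $3J$, so $F(3J)\le2e^d\epsilon/\ell$. Otherwise $\theta_j$ and $\theta_j^0$ lie on the same side of $3J$, and $|(f_j-f_j^0)^{(i)}|\le C^{i+1}\Delta_j$ on $3J$. Thus
$$|g^{(i)}|\le C^{i+1}e^d\epsilon/\ell\quad\text{on $3J$, away from the atoms.}$$
For an interval $I$ with $J\subset I\subset3J$, the same bound holds for $g_I=g-\sum_{\theta_j\in I}f_j$, which is smooth on $I$. On an interval of smoothness, the Taylor polynomial of degree $d$ therefore approximates $g$ or $g_I$, and its second derivative, to within $C^d\ell^{d-2}\epsilon\le\xi$.

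The atoms cut $3J$ into at most $m+1$ gaps. Call a gap $U$ *good* if
$$|U|\ge\frac{\ell}{d^2(m+1)}\quad\text{and}\quad\|g\|_{L_2(U)}^2\le\frac{d^2N^2|U|}\ell.$$
The other gaps have total length at most $2\ell/d^2$. On a good gap, the Nikolskii inequality and two applications of the Markov inequality give
$$|g''|\le A:=Cd^{10}m^2\ell^{-2}(N\ell^{-1/2}+\xi).$$
Since $|g''-g_I''|\le CF(I)$ away from the atoms, the Remez inequality applied to the Taylor polynomial of $g_I''$ shows that $|g''|\le C\{A+F(I)\}$ almost everywhere on $I$.

Let $J=I_0\subset\dots\subset I_d=3J$, where each interval extends the previous one by $\ell/d$ on both sides. Choose a smooth $\chi$ with $1_{I_i}\le\chi\le1_{I_{i+1}}$ and $|\chi''|\le Cd^2/\ell^2$. Integration by parts gives
$$\sum_jc_j(a_j+b_j)\chi(\theta_j)=\int g''\chi-\int g\chi'',$$
where $g''$ is the pointwise derivative. All terms on the left are non-negative, so $F(I_i)\le C\ell A+C\ell F(I_{i+1})$. Iterating, we obtain $F(J)\le C\ell A+(C\ell)^dF(3J)\le C\ell A+\xi$. Hence
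$$F(J)\ell^{3/2}\le Cd^{10}m^2(N+\xi),$$
and the claim follows from $m\le k\le e^d$. ∎

**Lemma 3.** *Let $\Phi:\mathbb R^r\to\mathbb R^N$ be a polynomial map of degree at most $D$, where $D\ge2$ and $N\le rD$. The part of its image in the Euclidean unit ball can be covered by $D^{Cr}$ sets of diameter at most $1/D$.*

*Proof.* Add zero coordinates so that $N=rD$. For $x$ in the ball, put $n_i=\lfloor rx_i^2\rfloor$. Since $\sum_in_i\le r$, there are at most $\binom{N+r}{r}\le(2eD)^r$ possible vectors $(n_i)$. Fix one, so that $|x_i|\le(n_i+1)/\sqrt r$.

Consider the polynomials $\Phi_i-t$, where $t$ runs over the multiples of $1/(D\sqrt N)$ with $|t|\le(n_i+1)/\sqrt r$. Their number lies between $r$ and $6rD^{5/2}$, so they have at most $D^{Cr}$ sign patterns. Two points with the same vector $(n_i)$ and the same pattern differ by at most $1/(D\sqrt N)$ in every coordinate. ∎

**Lemma 4.** *Let $d\ge d_0$ be an integer and $\epsilon>0$. Suppose that either*

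*(a) $\mathscr C=\mathscr M_k$, $k\le e^d$ and $\epsilon\ge e^{-d/2}$; or*

*(b) $\mathscr C=\mathscr S_k$ and $d\ge d_0k^2$.*

*Then, for every $P^0\in\mathscr C$, the ball $\{P\in\mathscr C:d_H(P,P^0)\le\epsilon\}$ can be covered by $d^{Ck}$ sets of Hellinger diameter at most $C\epsilon/d$.*

*Proof.* By (S1), the slopes require only $(Cd)^p$ sets. After enlarging $\epsilon$ by a constant factor, it suffices to cover the densities $f$ with $d_H(f,f^0)\le\epsilon$ and $\|g\|_2\le\epsilon$, where $g=f-f^0$. These satisfy $\Delta\le e^d\epsilon$, because $\Delta\le C$ in case (a) and by Lemma 1 in case (b). We construct one cover on $[-T,T]$ and another on its complement, and then take intersections.

*Step 1: an adaptive partition.* Divide $[-T,T]$ into $\lceil2Td\rceil$ equal intervals and consider their dyadic descendants. Call such an interval $J$ *near* if $5J$ contains an atom of $f^0$, and *heavy* if
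$$F(J)|J|^{3/2}>d^{20}\epsilon/\sqrt k.$$
Each generation has at most $6k$ near intervals. If $J$ is heavy and not near, Lemma 2 gives
$$1\le m_J^{4/5}\left(\frac{k\|g\|_{L_2(3J)}^2}{d^{16}\epsilon^2}\right)^{1/5},\qquad m_J=\#\{j:\theta_j\in3J\}.$$
Within one generation, $\sum_Jm_J\le4k$ and $\sum_J\|g\|_{L_2(3J)}^2\le3\epsilon^2$. By Hölder's inequality, that generation has at most $4kd^{-3}$ such intervals. The first $10d$ generations therefore have at most $k$ in total.

Starting from the initial intervals, bisect every near or heavy interval, stopping at generation $10d$. This visits at most $Ckd$ intervals. The near intervals do not depend on $f$. The outcome is thus determined by marking, in depth-first order, the at most $k$ other intervals that are bisected. So there are at most $(Cd)^k$ outcomes.

Cut each terminal interval into $d^{16}$ equal parts, and cut also at every $\theta_j^0$. The resulting partition has at most $Ckd^{17}$ cells.

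*Step 2: moving the corners to cut points.* If $|\theta_j-\theta_j^0|\le e^{-4d}$, call $j$ *matched* and put $z_j=\theta_j^0$. Otherwise let $z_j$ be a cut point nearest to $\theta_j$. The unmatched indices satisfy
$$\sum(w_j+w_j^0)\le2e^{5d}\epsilon. \tag{S3}$$
Define $\tilde f=\sum_j\tilde f_j$, where
$$\tilde f_j(y)=c_je^{b_j(y-\theta_j)}1(y<z_j)+c_je^{-a_j(y-\theta_j)}1(y\ge z_j).$$
The difference $f_j-\tilde f_j$ is supported between $z_j$ and $\theta_j$, and has $L_2$ norm at most $Cw_j|z_j-\theta_j|^{3/2}$. We sum these errors in three groups.

- Matched indices contribute at most $Ce^{-2d}\Delta\le Ce^{-d}\epsilon$.
- Intervals of generation $10d$ have length at most $e^{-6d}$. By (S3), the unmatched atoms in them contribute at most $Ce^{-4d}\epsilon$.
- The remaining atoms lie in at most $k$ terminal intervals, none of them heavy. Errors from different intervals have disjoint supports, so their total squared norm is at most $Ck(d^{40}\epsilon^2/k)d^{-48}$.

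Thus $\|f-\tilde f\|_2\le C\epsilon d^{-4}$. Given the partition, the multiset $\{z_j\}$ has at most $\binom{Ckd^{17}+k}{k}\le d^{Ck}$ possible values.

*Step 3: covering on $[-T,T]$.* On each cell, $\tilde f-f^0$ agrees with a sum of exponentials whose $i$th derivative is at most $C^{i+1}e^{5d}\epsilon$ on $[-T,T]$. For matched indices this holds because $\tilde f_j$ and $f_j^0$ use the same branch. For the others it follows from (S3).

Replace each exponential by its Taylor polynomial of degree $d$ at zero. The error is at most $C^d\epsilon/d!$. We obtain a piecewise polynomial $\hat g$ with $\|g-\hat g\|_{L_2[-T,T]}\le C\epsilon d^{-4}$.

Fix the partition and the multiset $\{z_j\}$. Then $\hat g$ lies in the ball of radius $2\epsilon$ in a Euclidean space of dimension at most $Ckd^{18}$. It is a polynomial of degree at most $d+1$ in the $4k$ variables
$$c_je^{a_j\theta_j},\quad c_je^{-b_j\theta_j},\quad a_j,\quad b_j, \tag{S4}$$
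listed in increasing order of $z_j$. The contribution of $f^0$ is a fixed vector, so the original labels need not be recorded. Lemma 3 with $D=d^{19}$ now gives, over all choices, $d^{Ck}$ sets of $L_2[-T,T]$ diameter at most $C\epsilon d^{-4}$. The densities are bounded below on this interval, so the same bound holds for the Hellinger distance there.

*Step 4: covering the tails.* For functions on $\{|y|>T\}$, define the norm
$$\|u\|_*=\inf_{u=u_1+u_2}\big\{\epsilon^{-1}\|u_1/\sqrt{f^0}\|_2+\epsilon^{-2}\|u_2\|_1\big\}.$$
Let $f,\bar f$ be densities within Hellinger distance $2\epsilon$ of $f^0$. The identity
$$f-f^0=2\sqrt{f^0}\big(\sqrt f-\sqrt{f^0}\big)+\big(\sqrt f-\sqrt{f^0}\big)^2$$
shows that $\|f-f^0\|_*\le8$.

Suppose that $\|f-\bar f\|_*<t\le1$. Put $f_{(t)}=(1-t)f+tf^0$, and define $\bar f_{(t)}$ likewise. By convexity, $d_H^2(f,f_{(t)})\le4t\epsilon^2$, and the same holds for $\bar f$. For any decomposition $u=f-\bar f=u_1+u_2$,
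$$\Big(\sqrt{f_{(t)}}-\sqrt{\bar f_{(t)}}\Big)^2\le\min\Big\{\frac{u^2}{4tf^0},|u|\Big\}\le\frac{u_1^2}{tf^0}+2|u_2|.$$
Hence $f$ and $\bar f$ have Hellinger distance at most $C\epsilon\sqrt t$ on the tails. It remains to find a cover by sets of $\|\cdot\|_*$-diameter $O(d^{-2})$.

In case (a), discard $|y|>C_3d$, and replace the exponentials on $T<|y|\le C_3d$ by their Taylor polynomials of degree $d^2$. For $C_3$ large, the $L_1$ error is at most $e^{-2d}$, so the error in $\|\cdot\|_*$ is at most $e^{-d}$. The approximants are polynomials of degree at most $d^2+1$ in (S4). They lie in a $\|\cdot\|_*$-ball of radius 9 in a space of dimension $2(d^2+1)$. John's theorem and Lemma 3 with $D=d^4$ give the cover.

In case (b), round $\sigma$ to a grid of mesh $\epsilon/d^2$. This moves $f$ by at most $C\epsilon/d^2\le\epsilon$ in $d_H$. By Lemma 1, at most $k^{Ck}d^2\le d^{Ck}$ rounded values occur. For each value, the tails lie in a fixed linear space of dimension $2k$. The usual volume bound covers them by $(Cd^2)^{2k}$ sets of the required diameter. ∎

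### S1.2. An inverse inequality

**Lemma 5.** *There is a constant $k_0$ such that, for integers $m\ge1$ and $k\ge\max(k_0,m^3)$, and $f,f^0\in\mathscr M_k$,*
$$d_H(f,f^0)\le k^{-8m}\quad\Longrightarrow\quad W_1(G,G^0)\le C/m.$$

*Proof.* Put $g=f-f^0$. The atoms of the two mixtures cut $I=[-T-1,T+1]$ into gaps. Call a gap *long* if its length is at least $k^{-2}$. The two outer gaps are long, and those that are not long have total length at most $2/k$.

For $y$ in a long gap, take a subinterval of length $k^{-2}$ containing $y$. On it, the Taylor polynomial of $g$ at $y$ of degree $4m$ has error at most $(C/k^2)^{4m}\le k^{-7m}$. Since $\|g\|_2\le Ck^{-8m}$, the Nikolskii and Markov inequalities give
$$|g^{(i)}(y)|\le Cm(32m^2k^2)^mk^{-7m}\le k^{-3m},\qquad0\le i\le m. \tag{S5}$$

Let $z_j(y)=b_j$ for $y<\theta_j$ and $z_j(y)=-a_j$ for $y>\theta_j$. The signed measure
$$\nu_y=\sum_jf_j(y)\delta_{z_j(y)}-\sum_jf_j^0(y)\delta_{z_j^0(y)}$$
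has total variation at most $C$, and its $i$th moment is $g^{(i)}(y)$.

Let $\Phi(y,z)$ be 1-Lipschitz and bounded by 1 on $I\times[-1/\underline\sigma,1/\underline\sigma]$. Let $\Psi$ be its Jackson approximant of degree less than $m$ in each variable, and put $Z(y)=\int\Psi(y,z)\,d\nu_y(z)$. Inside the gaps,
$$Z'(y)=\int(\partial_y\Psi+z\Psi)\,d\nu_y.$$
By the Markov inequality, the integrand is at most $Cm^2$ in absolute value, so $|Z'|\le Cm^2$. As polynomials in $z$, both integrands have degree at most $m$ and absolute coefficients summing to at most $C^m$. Thus (S5) gives $|Z|+|Z'|\le1/k$ on long gaps.

It follows that the sum of the jumps of $Z$ is $O(m^2/k)=O(1/m)$. Replacing $\Psi$ by $\Phi$ in this sum, we conclude that
$$\sum_jc_j\{\Phi(\theta_j,-a_j)-\Phi(\theta_j,b_j)\} \tag{S6}$$
differs from its counterpart for $f^0$ by $O(1/m)$.

All $a_j$ and $b_j$ are bounded away from zero. We may therefore prescribe $\Phi$ on the range of the $-a_j$ and let it vanish for $z\ge0$, at the cost of a constant factor. Prescribing the value 1 makes (S6) equal to $\sum_jc_j\asymp1$, whereas the choice $\Phi=-z$ makes it $\sigma^{-1}\sum_jc_j$. Hence $|\sigma-\sigma^0|\le C/m$.

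Finally, let $\varphi$ be 1-Lipschitz with $\varphi(0,\underline\tau)=0$. Prescribe $\Phi(\theta,-a)=\sigma\varphi(\theta,t)/\{t(1-t)\}$, where $t$ is the point of $[\underline\tau,\overline\tau]$ nearest to $\sigma a$. Then (S6) equals $\int\varphi\,dG$, and its counterpart equals $\int\varphi\,dG^0+O(|\sigma-\sigma^0|)$. ∎

### S1.3. Tools for the lower bounds

In all lower bounds we take $\boldsymbol\beta=0$ and fix $\sigma$. After rescaling $Y$ and $T$, we may assume $\sigma=1$. Write
$$\phi_\tau(y)=e^{-\rho_\tau(y)}=e^{\zeta y-|y|/2},\qquad\zeta=\tfrac12-\tau.$$

*Moving a component to two endpoints.* For $u\le\theta\le v$ with $D=v-u\in(0,1]$,
$$\phi_\tau(y-\theta)-\alpha\phi_\tau(y-u)-\alpha'\phi_\tau(y-v)=2e^{\zeta(y-\theta)}\frac{\sinh\frac{(y\wedge\theta)-u}2\,\sinh\frac{v-(y\vee\theta)}2}{\sinh(D/2)}\,1_{[u,v]}(y), \tag{S7}$$
where
$$\alpha=e^{\zeta(u-\theta)}\frac{\sinh\{(v-\theta)/2\}}{\sinh(D/2)},\qquad\alpha'=e^{\zeta(v-\theta)}\frac{\sinh\{(\theta-u)/2\}}{\sinh(D/2)}$$
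lie in $[0,C]$. To verify this, divide by $e^{\zeta(y-\theta)}$. Substitution shows that the left side vanishes outside $(u,v)$. Inside, both sides equal the Green function of $-d^2/dy^2+1/4$ with zero boundary values.

The right side of (S7) is $\{1+O(D)\}\Gamma_\theta(y)$, where $\Gamma_\theta$ is the tent function
$$\Gamma_\theta(y)=D^{-1}\{(y\wedge\theta)-u\}\{v-(y\vee\theta)\}1_{[u,v]}(y).$$

*Imitating a level.* Put $q_0=\psi_{1,\underline\tau}+\psi_{1,\overline\tau}$, and call the middle half of $[\underline\tau,\overline\tau]$ *central*. For $|\theta|\le T$, the function $\tau\mapsto\phi_\tau(y-\theta)$ is entire, and it is bounded by $Cq_0(y)$ when $\operatorname{Re}\tau\in[\underline\tau,\overline\tau]$. Let $\tau$ and distinct nodes $t_1,\dots,t_r$ lie in a central interval of length $\omega$, and let $\Lambda_i$ be the Lagrange basis polynomials. Cauchy's estimate and the interpolation remainder formula give
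$$\Big|\phi_\tau(y-\theta)-\sum_{i=1}^r\Lambda_i(\tau)\phi_{t_i}(y-\theta)\Big|\le(C\omega)^rq_0(y). \tag{S8}$$

*Reduction to testing.* For a positive function $q$, write $\|u\|_q^2=\int u^2/q$.

**Lemma 6.** *Let $\lambda=c_0\sqrt{(\log m)/n}$. Suppose that a class contains densities $f_s\asymp q$, indexed by $s\in\{1,\dots,m\}^N$, such that $\|f_s-f_{s'}\|_q\le C\lambda\sqrt N$ for all $s,s'$. Suppose also that $\|f_s-f_{s'}\|_q\ge c\lambda\sqrt N$ whenever $s$ and $s'$ differ in at least $N/2$ places, and that these constants are free of $c_0\in(0,1]$. If $c_0$ is small and $m$ is large, then (L) holds for $d_H$ with rate $\sqrt{N(\log m)/n}$.*

*Proof.* At most $2^Nm^{N/2}$ words differ from a given word in fewer than $N/2$ places. For $m\ge16$, greedy selection thus gives at least $m^{N/4}$ words at mutual Hamming distance at least $N/2$. Their densities are $c\lambda\sqrt N$-separated in $d_H$, and their $n$-fold products have Kullback–Leibler divergences at most $Cc_0^2N\log m$. By Fano's inequality (Tsybakov 2009), every randomized test among them has maximal error probability at least
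$$1-\frac{Cc_0^2N\log m+\log2}{(N/4)\log m}\ge\frac13.\qquad∎$$

## S2. Proofs of the theorems

### S2.1. Upper bounds in Theorems 1 and 2

Let $\kappa=\log n$ for $\mathscr F_k$ and $\mathscr M_k$, and $\kappa=\min(k,\log n)$ for $\mathscr S_k$. Put $\varepsilon^2=k(\log\kappa)/n$ and $\delta=\eta\varepsilon/\kappa$, noting that $n\varepsilon^2\ge1$. Take the uniform prior on a maximal $\delta$-separated subset of the class. Given $P^0$, let $P_1$ be a point of this net within distance $\delta$ of it.

For $r\ge1$, apply Lemma 4 with radius $r\varepsilon$ and $d=\lceil C_4r\kappa^2/\eta\rceil$, where $C_4$ is large. Use case (a) if $\kappa=\log n$ and case (b) otherwise. The covering sets have diameter less than $\delta$. Hence at most $d^{Ck}\le\exp(C_\eta rn\varepsilon^2)$ net points lie within $r\varepsilon$ of $P^0$.

Let $\mathcal L(P)$ be the likelihood ratio of $P$ to $P^0$ for the whole sample. The posterior mass of a net point $P$ is at most $\{\mathcal L(P)/\mathcal L(P_1)\}^{1/2}$, and $E_{P^0}\mathcal L(P)^{1/2}\le e^{-nd_H^2(P,P^0)/2}$. Summing over shells gives, for integer $M$,
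$$E_{P^0}\Pi\{d_H(P,P^0)>M\varepsilon\mid\text{data}\}\le\Pr\{\mathcal L(P_1)<e^{-Mn\varepsilon^2}\}+\sum_{r\ge M}e^{\{M/2+C_\eta(r+1)-r^2/2\}n\varepsilon^2}.$$
The sum is at most $\eta$ when $M$ is large. We bound the probability in two cases.

If $\kappa=k$ and $M\ge2$, it is at most
$$\Pr\{\mathcal L(P_1)<1/4\}\le4E_{P^0}\{1-\mathcal L(P_1)^{1/2}\}^2\le4n\delta^2\le4\eta^2.$$

If $\kappa=\log n$, use the bounds $dP^0/dP_1\le Ce^{C|y|}$ and $t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2$. Both laws have exponential tails, so splitting the integral where $|y|$ is a large multiple of $\log n$ gives
$$n\,\mathrm{KL}(P^0,P_1)\le Cn\delta^2\log n+1\le Cn\varepsilon^2.$$
Since $E_{P^0}\{-\log\mathcal L(P_1)\}_+\le n\,\mathrm{KL}(P^0,P_1)+1$, the probability is at most $C/M$.

For large $M$ the total is at most $5\eta$ in both cases. Replacing $\eta$ by $\eta/5$ proves (U). ∎

### S2.2. Lower bound in Theorem 1

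It suffices to treat $\mathscr F_k\subset\mathscr M_k$. Take $q=\psi_{1,\tau}$, $N=\lfloor k/2\rfloor$, $m=\lfloor\sqrt{\log n}\rfloor$, and $\lambda$ as in Lemma 6. Let $z_i=(i-1)T/N$ and $f_*=N^{-1}\sum_{i=1}^Nq(\cdot-z_i)$. For a word $s$, put
$$h_i=2^{-m-s_i}/k,\qquad h_i'=\lambda Nh_i^{-1/2}.$$
Because $\gamma<1/5$, we have $h_i'/h_i\le\lambda k^{5/2}8^m\to0$. For large $n$ the intervals $[z_i-h_i',z_i+h_i]$ are disjoint and lie in $[-T,T]$.

Use (S7) to move the $i$th component of $f_*$ to the endpoints of the $i$th interval. The result is a non-negative combination $f_*-g_s$ of $2N$ kernels. The function $g_s$ vanishes outside the intervals, and on the $i$th it is comparable to a tent of height $h_i'/N=\lambda h_i^{-1/2}$. Therefore
$$\|g_s\|_q\le C\lambda\sqrt N,\qquad\int g_s\le C\lambda\sum_ih_i^{1/2}=o(\lambda\sqrt N).$$
If $s_i<s_i'$, then $g_{s'}$ vanishes on $[z_i+h_i/2,z_i+h_i]$, where $g_s^2$ has integral at least $c\lambda^2$. The densities $f_s=(f_*-g_s)/(1-\int g_s)$ belong to $\mathscr F_k$ and are comparable to $q$. Normalization changes them by $o(\lambda\sqrt N)$ in $\|\cdot\|_q$. Lemma 6 therefore applies, with $N\log m\asymp k\log\log n$. ∎

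### S2.3. Lower bound in Theorem 2

Let $m=\lfloor\sqrt{\min(k,\log n)}\rfloor$. If $m$ is below any given constant and $n$ is large, then $k$ is bounded. The required bound $c/\sqrt n$ then follows from Le Cam's two-point inequality (Tsybakov 2009), applied to
$$(\tfrac12\pm cn^{-1/2})\psi_{1,\underline\tau}+(\tfrac12\mp cn^{-1/2})\psi_{1,\overline\tau}.$$
We may thus assume that $m$ is large. Below, $o(\cdot)$ refers to $m\to\infty$, uniformly in $n$ and $k$.

*Step 1: allocating the levels.* Choose $\lfloor k/(20m)\rfloor$ disjoint blocks, each of $5m$ consecutive central grid levels. Assign to the blocks disjoint intervals in $[-T,T]$ of length $D=2^{-4m}/k$.

In a block with interval $[u,v]$, give the first $m$ levels the intercept $u$ and the next $m$ the intercept $v$. Group the other $3m$ levels into $m$ triples, with centres $u+(i-\frac12)D/m$ for $i=1,\dots,m$. In total there are $N\asymp k$ triples.

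*Step 2: one bump from each triple.* Consider a triple with levels $t_{-1},t_0,t_1$ and centre $z$. For $r\in\{1,\dots,m\}$, put $h=2^{-r}D/m$. For $\iota\in\{-1,0,1\}$, take the left side of (S7) with $\tau=t_\iota$ and $\theta=z+\iota h$. Replace the kernel at $u$ by its interpolant (S8) on the $m$ levels placed at $u$, and do the same at $v$. The resulting function satisfies
$$R_\iota=\Gamma_{z+\iota h}+O(D^2)1_{[u,v]}+O\{(Cm/k)^m\}q_0.$$
The nodes are consecutive and $t_\iota$ is within $5m$ grid steps of them. The absolute interpolation coefficients therefore sum to at most $(10m)^{m-1}/(m-1)!\le C^m$.

Define
$$g_{z,r}=h^{-3/2}(R_{-1}-2R_0+R_1),\qquad b_{z,r}(y)=h^{-3/2}(h-|y-z|)_+.$$
Since $\Gamma_{z-h}-2\Gamma_z+\Gamma_{z+h}=-(h-|\cdot-z|)_+$, the leading term of $g_{z,r}$ is $-b_{z,r}$.

For a word $s$, let $g_s$ and $b_s$ be the sums of these functions over all triples, using $r=s_i$ in the $i$th. Using $h\ge2^{-m}D/m$ and $m\le\sqrt k$, we obtain
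$$\|g_s+b_s\|_{q_0}\le Ck\Big(\frac{m2^m}D\Big)^{3/2}\Big\{D^{5/2}+\Big(\frac{Cm}k\Big)^m\Big\}\le Cm^{3/2}2^{-5m/2}+k^{5/2}\Big(\frac C{\sqrt k}\Big)^m=o(1). \tag{S9}$$

Bumps from different triples have disjoint interiors, and each has squared $L_2$ norm $2/3$. Two different bumps at the same centre have squared distance at least $1/12$, since the narrower vanishes on the outer half of the wider. Hence $\|b_s\|_{q_0}\le C\sqrt N$, and $\|b_s-b_{s'}\|_{q_0}\ge c\sqrt N$ when the words differ in at least $N/2$ places. By (S9), both bounds also hold for $g_s$. Moreover,
$$\Big|\int g_s\Big|\le N\sqrt D+o(1)=o(\sqrt N).$$

*Step 3: non-negative weights.* Let $f_*$ give weight $1/(2k)$ to every level placed at an endpoint, and to the middle level of every triple, placed at its centre. Divide the remaining mass, which is at least $1/2$, equally between $\underline\tau$ and $\overline\tau$, both with intercept zero. With $\lambda$ as in Lemma 6, put
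$$f_s=f_*+\lambda\Big(g_s-\tfrac12q_0\int g_s\Big).$$
This function integrates to one, and each level occurs in it with only one intercept. Its weights are non-negative, for the following reasons.

- The outer levels of each triple have positive coefficients in $g_s$.
- The endpoint and middle weights change by at most $\lambda C^mk^{3/2}=o(1/k)$, since $C^m=n^{o(1)}$ and $\gamma<1/5$.
- The weights of $\underline\tau$ and $\overline\tau$ change by $o(1)$.

Thus $f_s\in\mathscr S_k$ and $q_0/8\le f_s\le Cq_0$. Lemma 6 applies, with $N\log m\asymp k\log\{\min(k,\log n)\}$. ∎

### S2.4. Proof of Theorem 3

Since $W_1(H,H^0)\le W_1(G,G^0)$ and $\mathscr S_k\subset\mathscr M_k$, it suffices to prove (U) for $G$, and (L) for $H$ over $\mathscr S_k$.

*Upper bound.* By Section S2.1 and (S1), for large $n$ the event $d_H(f,f^0)\le n^{-1/3}$ has expected posterior probability at least $1-\eta$. Put $m=\lfloor\log n/(24\log k)\rfloor$. If $m\ge1$, then $m^3\le k$ and $n^{-1/3}\le k^{-8m}$, so Lemma 5 gives $W_1(G,G^0)\le C\log k/\log n$ on this event. If $m=0$, that bound holds because $W_1$ is bounded.

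*Lower bound.* We construct two mixtures with nearly equal densities and well separated weights. Let
$$m=\lceil10\log n/\log k\rceil,\qquad L=\lfloor k^{1/8}\rfloor,\qquad h=T/L.$$
For large $n$ we have $m\le\log n\le k^{1/4}$ and $k^{-m/10}\le1/n$.

*Step 1: a function that depends very little on the level.* Fix a non-zero $C^2$ function $\chi\ge0$ on $\mathbb R$ supported in $[0,T]$, and write $\chi_\ell=\chi(\ell h)$. Define
$$S_\tau(y)=\sum_{\ell=1}^{L-1}\chi_\ell V_\tau(y-\ell h),\qquad V_\tau(y)=e^{\zeta y}\frac{\sinh\{(h-|y|)_+/2\}}{\sinh(h/2)}.$$
For $\tau\in[\underline\tau,\overline\tau]$ we have $\int S_\tau\ge c$. Identity (S7) with $(u,\theta,v)=(-h,0,h)$ gives
$$S_\tau=\sum_{\ell=0}^LA_\ell(\tau)\phi_\tau(\cdot-\ell h),\qquad A_\ell(\tau)=\frac{2\cosh(h/2)\chi_\ell-e^{-\zeta h}\chi_{\ell+1}-e^{\zeta h}\chi_{\ell-1}}{2\sinh(h/2)}. \tag{S10}$$
The numerator is $O(h^2)$ by Taylor's formula, so $\sum_\ell|A_\ell(\tau)|\le C$.

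For complex $|\tau|\le2/h$ we still have $|S_\tau|\le C1_{[0,T]}$. Cauchy's estimate therefore gives $|\partial_\tau^mS_\tau|\le Cm!\,h^mq_0$ for $\tau\in(0,1)$.

Choose grid levels $t_0<\dots<t_m$, consecutive ones $\lfloor k/(4m)\rfloor$ grid steps apart, centred in $[\underline\tau,\overline\tau]$ to within one step. Put $\pi_i=2^{-m}\binom mi$. The spacing is at most $1/m$, so the mean value theorem for finite differences yields
$$\Big|\sum_{i=0}^m(-1)^i\pi_iS_{t_i}\Big|\le Ch^mq_0\le\frac{q_0}{2n}. \tag{S11}$$

*Step 2: using each level only once.* In (S10), replace $\phi_{t_i}(\cdot-\ell h)$ by its interpolant on the $2m+1$ levels that lie $\ell+2mLr$ grid steps from $t_i$, for $r=-m,\dots,m$. Call the result $\tilde S_i$.

Different values of $\ell$ use different levels, and all levels in $\tilde S_i$ are within $3m^2L\le3k^{5/8}$ steps of $t_i$. Since $k/m\ge k^{3/4}$, the $m+1$ groups of levels are central and lie at distance at least $c/m$ from one another. By (S8),
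$$|\tilde S_i-S_{t_i}|\le C(Ck^{-3/8})^{2m+1}q_0\le\frac{q_0}{2n}. \tag{S12}$$

After an affine change of variable, each interpolation has nodes $-m,\dots,m$ and is evaluated at a point $x$ with $|x|\le1/(2m)$. There $|\Lambda_0(x)|\le1$, and for $r\ne0$,
$$|\Lambda_r(x)|=\frac{|x|\prod_{j=1}^m(j^2-x^2)}{|x-r|\,(m+r)!\,(m-r)!}\le2|x|.$$
The absolute coefficients thus sum to at most 3. Consequently we can write
$$g:=\sum_{i=0}^m(-1)^i\pi_i\tilde S_i=\sum_{j=1}^kv_j\psi_{1,\tau_j}(\cdot-\theta_j),\qquad\sum_j|v_j|\le C_5,$$
with one intercept per level, $v_1=v_k=0$, and a constant $C_5\ge1$. By (S11) and (S12), $|g|\le q_0/n$.

*Step 3: the two mixtures.* Let $v_j^\pm$ be the positive and negative parts of $v_j$, and put
$$f^\pm=\frac1{2C_5}\sum_jv_j^\pm\psi_{1,\tau_j}(\cdot-\theta_j)+r^\pm q_0,$$
where $r^\pm\ge1/4$ make the integrals equal to one. Both densities belong to $\mathscr S_k$, and
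$$|f^+-f^-|=\frac1{2C_5}\Big|g-\tfrac12q_0\int g\Big|\le\frac{q_0}n.$$
Hence $d_H(f^+,f^-)\le C/n$, and the two sample distributions have total variation distance at most $C/\sqrt n$.

There is a 1-Lipschitz function $\varphi$ that vanishes at $\underline\tau$ and $\overline\tau$ and equals $(-1)^ic/m$ on the $i$th group of levels. The coefficients $v_j$ in that group sum to $(-1)^i\pi_i\int\tilde S_i$, and $\int\tilde S_i\ge c$ by (S12). Therefore
$$W_1(H^+,H^-)\ge\int\varphi\,d(H^+-H^-)\ge\frac cm\sum_i\pi_i\ge c\,\frac{\log k}{\log n}.$$
By Le Cam's two-point inequality, every randomized estimator errs by at least half this distance with probability at least $1/2-o(1)$ under one of the two laws. This proves (L). ∎
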